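# The Limit Law of the Forecast Horizon for Random Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forecast horizon of a Markov decision process is the step from which all value iteration policies coincide with the optimal policy. Its asymptotic distribution is determined for large sparse random models. There are $S$ states, $m\ge2$ actions, $k\ge2$ equally likely random successors per action, and independent costs. The costs are Gaussian or, more generally, have a strongly log-concave density obeying an explicit curvature bound. For fixed $m$, $k$ and discount factor $\alpha$, and $S\to\infty$, the probability that the forecast horizon is at most $n$ equals $\exp(-\kappa S(\alpha/\sqrt k)^n)+o(1)$, uniformly in $n$, for a constant $\kappa>0$. The last wrong decisions of the algorithm converge to a Poisson process governed by a stationary Gaussian sequence. Consequently, with probability bounded away from zero, value iteration finds the optimal policy and then temporarily abandons it.

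## 1. Introduction

This paper concerns the number of steps that value iteration needs to settle on the optimal policy of a discounted Markov decision process (MDP).

Let $f^*$ be the optimal policy, supposed unique, and let $f_n$ be the minimizer at step $n$. Cruz-Suárez and Montes-de-Oca [7] gave conditions under which $f_n\to f^*$ uniformly on compact sets. They read the step at which a given accuracy is reached on a set $\varsigma$ as an extended forecast horizon. In a finite model the corresponding integer is
$$N(\varsigma)=\min\{N: f_n(x)=f^*(x)\text{ for all }x\in\varsigma\text{ and }n\ge N\}.$$
Their results show that it exists, but say nothing about its size.

Here its size is found for a version, with equal transition probabilities, of the sparse random models used to test dynamic programming algorithms (see [2]). There are $S$ states and $m\ge2$ actions, and each action has $k\ge2$ random successors. The costs are independent and satisfy Assumption (2.1), which covers Gaussian costs for every discount factor $\alpha\in(0,1)$. Let $m,k,\alpha$ and $\delta>0$ be fixed, and let $\varsigma$ be a nonrandom set of at least $S^\delta$ states. Theorem (5.4) below gives, as $S\to\infty$,
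$$\sup_n\left|\,\mathbb P\big(N(\varsigma)\le n\big)-\exp\big(-\kappa|\varsigma|(\alpha/\sqrt k)^n\big)\right|\to0 .$$
Thus the forecast horizon of the whole model is $\log S/\log(\sqrt k/\alpha)$ plus a term bounded in probability, and it follows a discretized Gumbel law. The leading term is below $2\log_kS$ for every $\alpha$. The theorem also gives the joint limit law of the steps at which the last wrong decisions occur.

Two difficulties have to be overcome. The optimal transition matrix depends on all the data. Moreover, the horizon lies far beyond the range in which the transition graph resembles a tree. The first difficulty is handled by conditioning on the optimal value function, which makes the transitions independent up to a determinant (Lemma (4.1)). The second is handled by bounding the feedback of a small set of states on the error of value iteration (Lemma (4.4)).

Earlier work can be summarized as follows. The finite turnpike theorem is due to Shapiro [18], and a recent study of turnpike integers is [8]. In the worst case the horizon can be of order $(1-\alpha)^{-1}\log(1-\alpha)^{-1}$ [12], and it has no polynomial bound in the numbers of states and actions [9]. Morton and Wecker [15] related the fast convergence of policies to the subdominant eigenvalue of the optimal chain, and Lee [11] bounds the identification time through a joint spectral radius. Loff and Skomra [13] give a smoothed analysis of value iteration for deterministic models. The factor $k^{-1/2}$ is known from the spectral bound for uncontrolled random digraphs [6]. None of these works gives the distribution of a forecast horizon.

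Several ideas are borrowed: recursive distributional equations [1], the cavity method [14], the isolation argument [16], the change of variables behind the Kac–Rice formula, and the Kesten–Stigum central limit theorem [10].

Section 2 contains the preliminaries, and Section 3 studies the model on an infinite tree. Section 4 proves an error bound that is uniform over the states. The limit law is obtained in Section 5. Section 6 gives examples, and Section 7 contains remarks on stopping the algorithm.

## 2. Preliminaries

Fix integers $m,k\ge2$ and $\alpha\in(0,1)$. Let $X=\{1,\dots,S\}$ and $A=\{1,\dots,m\}$. Each pair $(x,a)$ has a cost $c(x,a)$ and a tuple $y(x,a)\in X^k$. Action $a$ moves the system from $x$ to each coordinate of $y(x,a)$ with probability $1/k$. For a function $g$ and a $k$-tuple $y$, write $\bar g(y)=k^{-1}\sum_ig(y_i)$.

**Assumption (2.1).**

a. All tuples and costs are independent. The tuples are uniform on $X^k$, and the costs have a common density $\varphi=e^{-U}$.

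b. $U$ is of class $C^2$ and $1\le U''\le b$, where $(4b^2-2)\alpha^2<k$.

This assumption is in force throughout. Translating the costs, or multiplying them by a positive number, changes no policy. In particular, each realization is equivalent to a model with nonnegative costs.

Value iteration is defined by $V_0=0$ and
$$G_n(x,a)=c(x,a)+\alpha\bar V_{n-1}(y(x,a)),\qquad V_n(x)=\min_aG_n(x,a),$$
and $f_n(x)$ is any minimizer. The optimal value function is $v=\lim V_n$. Two distinct stationary policies have the same value function only if the cost vector lies in a proper subspace. Hence $f^*$ is almost surely unique.

**Notation (2.2).**

a. $\rho=\alpha/\sqrt k$, $y_x=y(x,f^*(x))$, and $P$ is the transition matrix of $f^*$.

b. The *gap* of $(x,a)$ is $\Delta(x,a)=c(x,a)+\alpha\bar v(y(x,a))-v(x)$. The pair is an *$\eta$-tie* if $0<\Delta(x,a)\le\eta$.

c. $e_n=v-V_n$, $E_n=\alpha^{-n}e_n$, and $\operatorname{sp}(g)=\max g-\min g$.

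d. $W_1$ and $W_2$ are the Wasserstein distances. The letters $C$ and $\gamma$ denote large and small positive constants, which may change from line to line. "W.h.p." means with probability tending to one as $S\to\infty$.

The optimality equation gives
$$E_{n+1}(x)=\max_a\big[\bar E_n(y(x,a))-\alpha^{-n-1}\Delta(x,a)\big].\tag{2.3}$$
Therefore the intervals $[\min E_n,\max E_n]$ are nested, and a maximizer in (2.3) has gap at most $\alpha^n\operatorname{sp}(v)$.

The tuples define a directed multigraph with $mk$ edges leaving each state. Under any policy, a given path of $s$ edges is followed with probability at most $k^{-s}$. The ball $\mathbb B(x,t)$ is the union of the paths of length at most $t$ from $x$. The *surplus* of a connected graph is its number of edges, minus its number of vertices, plus one.

Suppose that at most $M$ states are marked and at most $M$ edges are then revealed adaptively. An edge is a *collision* if it points to a state that is marked or already seen. Then
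$$\mathbb P(\text{at least }J\text{ collisions})\le(2M^2/S)^J.\tag{2.4}$$

**Lemma (2.5).** *Let $R_0$ be the largest integer with $(mk)^{R_0+1}\le S^{1/10}$. The event $\mathcal G$ that the following three properties hold occurs w.h.p.*

a. *Every ball of radius $R_0$ has surplus at most one.*

b. *Every state can be reached within $R_0$ steps from at most $S^{1/4}$ states.*

c. *$\max|c|\le\frac12(1-\alpha)\log S$, so that $\max|v|\le\frac12\log S$.*

*On $\mathcal G$, at most two paths of a given length $t\le R_0$ lead from one given state to another.*

*Proof.* Property a follows from (2.4) with $J=2$. Property c holds because the costs are sub-Gaussian. If 40 given states other than $z$ all reach $z$, then exploring their balls, with these states and $z$ marked, produces 40 collisions. So the 40th factorial moment of the number of states reaching $z$ is $O(S^8)$. Markov's inequality and a union bound give b.

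A ball of surplus one is a rooted tree with one extra edge. A path from the root to a given state is determined by the number $j$ of times it uses that edge, and its length increases strictly with $j\ge1$. This proves the last assertion. ∎

An event is *overwhelming* if the probability that $\mathcal G$ holds and the event fails is $O(S^{-J})$ for every $J$. As in random matrix theory, $Y\prec Y'$ or $Y=O_\prec(Y')$ means that $|Y|\le S^\varepsilon Y'$ is overwhelming for every $\varepsilon>0$. Such estimates will be uniform in their parameters, so polynomially many of them can be used simultaneously.

**Lemma (2.6).** *Given the graph, a set of $M$ pairs contains at least $J$ $\eta$-ties with probability at most $(CM\eta)^J/J!$. In particular, if $M\eta\le1$, it overwhelmingly contains at most $\log S$ of them.*

*Proof.* If $J$ given pairs are $\eta$-ties, then $v$ is also the value function of the model with these pairs deleted. That function does not depend on their $J$ costs, and it confines each of them to an interval of length $\eta$. Since $\varphi$ is bounded, the probability is at most $(C\eta)^J$. Now sum over the choices of pairs. ∎

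## 3. The Model on the Infinite Tree

Consider the same problem on the rooted tree in which every vertex has $m$ actions, each with $k$ children. The largest absolute cost at depth $t$ has $L^2$ norm $O(\sqrt{t+1})$. Hence the iterates $V^\circ_n$ at the root converge, almost surely and geometrically in $L^2$, to the optimal value $V^\circ$. Put $e^\circ_n=V^\circ-V^\circ_n$, and let $\mu$ be the law of $V^\circ$.

Let $w\sim\mu^{\otimes k}$, with average $\bar w$, and let $p$ be the density of $\alpha\bar w$ plus an independent cost. Put $\Phi(u)=\int_u^\infty p$. Then $\mu$ has density $mp\Phi^{m-1}$. The function $p$ is bounded, and $p(u),\Phi(u)\ge e^{-C(1+u^2)}$.

Given $V^\circ=u$, the values at the children of the optimal action have law
$$\nu_u(dw)=\varphi(u-\alpha\bar w)\,\mu^{\otimes k}(dw)/p(u).$$
A subtree influences the decisions above it only through the value at its root. So the values on the *optimal subtree*, obtained by following optimal actions, form a branching Markov chain with offspring law $\nu_u$.

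Put $K\psi(u)=\nu_u\bar\psi$. A union bound over the actions gives $\mu K\le m\mu$. Let $M_t\psi$ be the average of $\psi$ over the $k^t$ values in generation $t$ of the optimal subtree. By Assumption (2.1b),
$$\omega:=\frac{2\alpha b}{\sqrt{k+2\alpha^2}}<1 .$$

**Lemma (3.1).** *The law $\mu$ is sub-Gaussian. Moreover, the following hold for every 1-Lipschitz $\psi$.*

a. *$\operatorname{Var}_{\nu_u}\bar\psi\le2/k$ and $\operatorname{Lip}(K\psi)\le\omega k^{-1/2}$. For bounded $F$, the map $u\mapsto\nu_uF$ has Lipschitz constant at most $\sup|F|$.*

b. *$K$ has an invariant law $\pi$ with finite mean, and $|K^t\psi(u)-\pi\psi|\le C(1+|u|)k^{-t/2}$.*

c. *$\mathbb P(|M_t\psi-\pi\psi|>sk^{-t/2})\le Ce^{-\gamma s^2}$ for all $s>0$ and $t\ge0$.*

*Proof.* Say that a density has *parameter* $\tau$ if it is $e^{-|u|^2/2\tau}$ times a log-concave function. Parameters add under convolution. Under such a density, a centered 1-Lipschitz function is sub-Gaussian with variance proxy $\tau$ (see [17]).

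If $V^\circ_{n}$ has parameter 2, or $n=0$, then the value of each action at step $n+1$ has parameter $1+2\alpha^2/k\le2$. Taking the minimum multiplies its density by $m$ times a power of its survival function, which is log-concave. So every $V^\circ_n$ with $n\geq1$ has parameter 2. The densities converge pointwise, so $\mu$ has parameter 2 as well.

The potential of $\nu_u$ therefore has Hessian at least $H=\frac12I+\alpha^2k^{-2}\mathbf 1\mathbf 1^{\mathsf T}$. The Brascamp–Lieb inequality $\operatorname{Var}F\le\mathbb E\langle H^{-1}\nabla F,\nabla F\rangle$ [3] gives
$$\operatorname{Var}_{\nu_u}\bar\psi\le\frac2k,\qquad \operatorname{Var}_{\nu_u}U'(u-\alpha\bar w)\le\frac{2\alpha^2b^2}{k+2\alpha^2}=\frac{\omega^2}2 .$$
Since $\frac d{du}\nu_uF=-\operatorname{Cov}_{\nu_u}(F,U'(u-\alpha\bar w))$, part a follows. Thus $K$ contracts $W_1$, which gives b.

The sequence $M_j(K^{t-j}\psi)$, $0\le j\le t$, is a martingale. Its term of index $j\geq1$ is a function of the values in generation $j$, with Euclidean Lipschitz constant at most $k^{-t/2}\omega^{t-j}$. The conditional law of those values has parameter 2. Hence $M_t\psi-K^t\psi(V^\circ)$ is sub-Gaussian with variance proxy $2k^{-t}/(1-\omega^2)$. Together with b, this proves c. ∎

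A *kernel* $\zeta$ assigns a probability law $\zeta(u)$ on $\mathbb R$ to each $u\in\mathbb R$. Let $(T\zeta)(u)$ be the law of $k^{-1/2}(\xi_1+\dots+\xi_k)$, where $w\sim\nu_u$ and, given $w$, the $\xi_i\sim\zeta(w_i)$ are independent. Put
$$\mathsf d(\zeta,\zeta')=\int W_1(\zeta(u),\zeta'(u))\,\mu(du).$$
A fixed law is regarded as a constant kernel. The next lemma is a quantitative theorem of Kesten–Stigum type.

**Lemma (3.2).** *There is a functional $\Sigma\ge0$ such that, for kernels $\zeta,\zeta'$ supported in $[-\beta,\beta]$ with $\beta\ge1$:*

a. *$\mathsf d(T\zeta,T\zeta')\le m\sqrt k\,\mathsf d(\zeta,\zeta')$.*

b. *$\Sigma(T\zeta)=\Sigma(\zeta)\le C\beta^2$ and $|\Sigma(\zeta)-\Sigma(\zeta')|\le C\beta^2\mathsf d(\zeta,\zeta')^\gamma$.*

c. *For every $j$ there is a real number $a$ with $\mathsf d\big(T^j\zeta,\mathcal N(a,\Sigma(\zeta))\big)\le C\beta e^{-\gamma j}$.*

*Proof.* Part a follows by coupling the $\xi_i$ and using $\mu K\le m\mu$.

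Let $a_j(u)$ and $s_j(u)$ be the mean and variance of $T^j\zeta(u)$. Then
$$a_{j+1}=\sqrt k\,Ka_j,\qquad s_{j+1}(u)=Ks_j(u)+k\operatorname{Var}_{\nu_u}\bar a_j .$$
By Lemma (3.1a), $\operatorname{Lip}(a_j)\le C\beta\omega^j$ and $\operatorname{Lip}(s_j)\le C\beta^2k^j$ for $j\ge1$. So $\pi s_j$ increases to a limit $\Sigma(\zeta)$, with $\Sigma(\zeta)-\pi s_j\le C\beta^2\omega^{2j}$. This limit is invariant under $T$ and is at most $C\beta^2$.

For bounded $\psi\ge0$, Lemma (3.1) gives $\pi\psi\le m^i\mu\psi+Ck^{-i/2}\sup\psi$. Apply this with $i=4j$ to $\psi=|s_j-s'_j|$, where $s'_j$ belongs to $\zeta'$. Here $\sup\psi\le\beta^2k^j$, and $\mu\psi\le4\beta(mk)^j\mathsf d(\zeta,\zeta')$ by a. It follows that
$$|\Sigma(\zeta)-\Sigma(\zeta')|\le C\beta^2\big[(m^5k)^j\,\mathsf d(\zeta,\zeta')+k^{-j}+\omega^{2j}\big].$$
Optimizing over $j$ proves b.

For c it suffices to consider $j\ge4$. Put $i=\lfloor j/4\rfloor$ and $t=j-i$, and condition on generation $t$ of the branching chain. A sample from $T^j\zeta$ is then a sum of $k^t$ independent terms bounded by $\beta k^{(i-t)/2}$. Its mean is $k^{t/2}M_ta_i$ and its variance is $M_ts_i$.

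By the $L^1$ Berry–Esseen inequality [5], a sum of independent terms bounded by $\lambda$ is within $C\lambda$, in $W_1$, of the normal law with the same mean and variance. By Lemma (3.1c),
$$k^{t/2}\,\mathbb E|M_ta_i-\pi a_i|\le C\beta\omega^i,\qquad \mathbb E|M_ts_i-\Sigma(\zeta)|\le C\beta^2(k^{i-t/2}+\omega^{2i}).$$
This proves c with $a=k^{t/2}\pi a_i$. ∎

**Lemma (3.3).** *Let $\mathcal F_n$ be generated by the costs at depths less than $n$. Then $\mathbb E\operatorname{Var}(V^\circ\mid\mathcal F_n)\ge\rho^{2n}e^{-o(n)}$.*

*Proof.* First condition on a given vertex lying in the optimal subtree. Lowering its value preserves this event, so its value is stochastically smaller than $\mu$. If the value is $u$, the vertex has an $\eta$-tie with probability at most $C\eta/\Phi(u)$. Since $\mu\{\Phi\le\sqrt\eta\}\le\sqrt\eta$, it has an $\eta$-tie with probability at most $C\sqrt\eta$.

Put $h=\lceil\sqrt n\rceil$. Consider the $k^{n-h}$ vertices reached in $n-h$ steps by the optimal policy for horizon $n$. Let $\mathcal A$ be the set of vertex-action pairs at depth $n$ below them. This set is $\mathcal F_n$-measurable and has $k^nm^{h+1}$ elements. Let $Q$ be the probability, given the costs, that the infinite horizon optimal chain uses a pair of $\mathcal A$.

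With probability $1-o(1)$, all optimal values at depth $n$ lie in $[-n,n]$. The two policies then agree at every vertex of depth less than $n-h$ that has no $2n\alpha^h$-tie. By the first paragraph, $\mathbb EQ\to1$.

The derivative of $V^\circ$ under a common shift of the costs in $\mathcal A$ is $\alpha^nQ$. Put $Y=\sum_{\mathcal A}U'(c)$. Given $\mathcal F_n$, this variable is centered and has variance at most $b|\mathcal A|$. Integration by parts gives $\mathbb E[V^\circ Y\mid\mathcal F_n]=\alpha^n\mathbb E[Q\mid\mathcal F_n]$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{Var}(V^\circ\mid\mathcal F_n)\ge\frac{\alpha^{2n}(\mathbb EQ)^2}{b\,k^nm^{h+1}} .\qquad∎$$

**Lemma (3.4).** *In the finite model, each of the following holds w.h.p. for some $\gamma>0$.*

a. *For a given nonrandom set of at least $S^\delta$ states, the empirical law of $v$ on that set is within $S^{-\gamma}$ of $\mu$ in $W_1$.*

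b. *For all $n,n'\le R_0$, the empirical covariance of $e_n$ and $e_{n'}$ over $X$ is within $S^{-\gamma}$ of $\operatorname{Cov}(e^\circ_n,e^\circ_{n'})$.*

*Proof.* Replacing the optimal value by the iterate of index $R_0$ causes an error $O(\alpha^{R_0}\log S)$, both on $\mathcal G$ and, in $L^2$, on the tree. By (2.4), two given states have disjoint tree balls of radius $R_0$ except with probability $O(S^{-4/5})$. In that case their first $R_0$ iterates are independent copies of those at the root. For any graph, the iterates are bounded by $\max|c|/(1-\alpha)$, whose moments are polylogarithmic. Chebyshev's inequality, applied to distribution functions and to first and second moments, gives both statements. ∎

## 4. Uniform Convergence in the Finite Model

This section shows that $\operatorname{sp}(e_n)\prec\rho^n$ until well after the forecast horizon. Define the finite counterparts of $p$ and $\nu_u$ by
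$$\hat p(u)=S^{-k}\sum_{y\in X^k}\varphi(u-\alpha\bar v(y)),\qquad q_u(y)=\frac{\varphi(u-\alpha\bar v(y))}{S^k\hat p(u)} .$$
On $\mathcal G$ the function $y\mapsto U'(u-\alpha\bar v(y))$ has span at most $b\log S$. So for any $F$ on $X^k$, the first two derivatives of $u\mapsto q_uF$ are bounded by $C\operatorname{sp}(F)\log^2S$.

Given $(v,f^*)$, let $\mathbb P_0$ be the law under which the pairs $(y(x,a),\Delta(x,a))$ are independent, with these distributions:

- The optimal tuple $y_x$ has law $q_{v(x)}$.
- For $a\ne f^*(x)$, the gap has density proportional to $\hat p(v(x)+s)$ on $s>0$. Given that the gap is $s$, the tuple has law $q_{v(x)+s}$.

**Lemma (4.1).** *Given $(v,f^*)$, the law of the tuples and gaps has density proportional to $\det(I-\alpha P)$ with respect to $\mathbb P_0$. If $\max|v|\le\log S$, this density is at most $\exp(C\log^2S)$.*

*Proof.* Fix the tuples and a policy $f$. The cost vectors for which $f$ is the unique optimal policy are parametrized bijectively by $v\in\mathbb R^S$ and the positive gaps, through
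$$c(x,a)=v(x)+\Delta(x,a)-\alpha\bar v(y(x,a)).$$
The Jacobian is $\det(I-\alpha P)$, which proves the first statement.

Under $\mathbb P_0$ the rows of $P$ are independent. By multilinearity, the normalizing constant is $\det(I-\alpha\bar P)$, where $\bar P=\mathbb E_0P$. For every stochastic matrix $M$,
$$\det(I-\alpha M)=\exp\Big(-\sum_{j\ge1}\frac{\alpha^j}j\operatorname{tr}M^j\Big)\le1 .$$
Partition $X$ into $O(\log^2S)$ classes on which $v$ varies by at most $1/\log S$. If $x$ and $x'$ are in the same class, then $q_{v(x)}\le Cq_{v(x')}$, and hence $\bar P^j(x,x)\le C\bar P^j(x',x)$. Fixing one $x'$ in each class and summing over $x$ gives $\operatorname{tr}\bar P^j\le C\log^2S$. Thus $\det(I-\alpha\bar P)\ge(1-\alpha)^{C\log^2S}$. ∎

Call a path *admissible* if, for each $i\ge1$, its $i$th edge from the end belongs to an action with gap at most $\alpha^{i-1}\log S$.

**Lemma (4.2).** *For every $\varepsilon>0$ the following is overwhelming. For every $s$, every initial state, and every policy whose first $s$ steps surely form an admissible path, each state is occupied at time $s$ with probability at most $S^\varepsilon(k^{-s}+S^{-1})$.*

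*Proof.* It suffices to show that, for every $\varepsilon>0$ and $s\le(1-\varepsilon)\log_kS$, the number of admissible paths of length $s$ from $x$ to $z$ is $O_\prec(1)$. Larger $s$ are handled by considering the last $\lfloor(1-\varepsilon)\log_kS\rfloor$ steps.

Choose $h$ and then $t$, both integer parts of small positive multiples of $\log S$, so that
$$(mk)^{h+t+2}\le S^{\varepsilon/20},\qquad 6m(mk)^t\eta\le1,\qquad\text{where }\eta=\alpha^h\log S .$$
Call $(x',a)$ *plausible* if $G_{h+1}(x',a)-V_{h+1}(x')\le2\eta$. This property is determined by $\mathbb B(x',h+1)$ and its costs. On $\mathcal G$, a gap at most $\eta$ implies plausibility, and plausibility implies a gap at most $3\eta$.

By Lemma (2.6), overwhelmingly every ball of radius $t$ contains at most $\log S$ plausible nonoptimal actions. Classify paths by their last nonoptimal edge and use Lemma (2.5). It follows that at most $k^j\log^3S$ plausible paths of length $j\le t$ leave any state.

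Generate a random path of length $s$ from $x$ as follows. Its last $\min(s,h)$ edges are chosen uniformly. The earlier ones are chosen in a bounded number of blocks of length at most $t$, each block being uniform among the plausible paths. This procedure reveals at most $S^{\varepsilon/10}$ edges. On the event just described, it produces each admissible path with probability at least
$$k^{-s}m^{-h}(\log S)^{-C}\ge S^{-1+\varepsilon/2}.$$

Fix $J$. By Lemma (2.5), a subgraph with $M$ vertices contains at most $(2M)^{\lceil s/R_0\rceil}$ paths of length $s$ from $x$ to $z$. So if there are more than $(\log S)^{C_J}$ admissible ones, $J+1$ of them can be selected successively, each containing a new edge. Their union has surplus at least $J$.

Now run the procedure $J+1$ times. If such paths exist, the runs produce them, and hence $J$ collisions, with probability at least $S^{(-1+\varepsilon/2)(J+1)}$. By (2.4), the unconditional probability of $J$ collisions is $O(S^{(\varepsilon/5-1)J})$. So, within the overwhelming event above, such paths exist with probability $O(S^{1-3\varepsilon J/10})$. Since $J$ is arbitrary, the lemma follows. ∎

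**Notation (4.3).**

a. Fix $\varepsilon_0>0$ with $1/\log(1/\rho)<(2-2\varepsilon_0)/\log k$, and put $\bar n=\lfloor(2-\varepsilon_0)\log_kS\rfloor$.

b. Let $R=2\lfloor\delta_1\log S\rfloor\le R_0/2$ and $L=\lfloor\delta_2\log S\rfloor$. Here $\delta_1>0$ is any small constant, and $\delta_2>0$ is so small that
$$(mk)^{10L}\le\min\{\alpha^{-R},k^R,S^{\varepsilon_0}\}.$$

c. $D_n=k^{-n/2}\max_{j\le n}k^{j/2}\operatorname{sp}(E_j)$.

d. For $B\subset X$, let $\mathcal H_B$ be generated by $v$, $f^*$, all the gaps, and the tuples of the states outside $B$. A state is *far* if no path of length at most $R/2$ leads from it into $B$. Let $o$ be the first far state. It exists on $\mathcal G$ when $|B|\le2k^L$; if there is none, take $o=1$.

e. Put $E^B_0=v$. For $z\in B$ put $E^B_{j+1}(z)=E^B_j(o)$. For $z\notin B$ define $E^B_{j+1}(z)$ from $E_j^B$ by (2.3), with the maximum restricted to actions of gap at most $\alpha^j\log S$.

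f. $\tilde E_j$ equals $E^B_j$ at far states and equals $E^B_j(o)$ elsewhere. For $y\in X^k$, $\chi(y)$ is the indicator that some coordinate of $y$ is not far.

The functions $E^B_j$, $\tilde E_j$ and $\chi$ are $\mathcal H_B$-measurable.

**Lemma (4.4).** *Overwhelmingly, $|E_n-E^B_n|\le k^{-L}D_n$ at all far states, for all $n\le\bar n$ and all $B$ with $|B|\le2k^L$.*

*Proof.* Work on the event of Lemma (4.2) with $\varepsilon$ small. Put $u_j=|E_j-E^B_j|$, so that $u_0=0$, and use induction on $n$. For $1\le j\le n$ and $z\in B$, the induction hypothesis at $o$ gives
$$u_j(z)\le\operatorname{sp}(E_{j-1})+u_{j-1}(o)\le2D_{j-1}\le Ck^{(n-j)/2}D_n .$$
For $z\notin B$, both $E_{j+1}(z)$ and $E_{j+1}^B(z)$ are maxima over the same restricted set of actions. So $u_{j+1}(z)\le\bar u_j(y(z,a))$ for some action $a$ of gap at most $\alpha^j\log S$.

Start at a far state $x$ and follow these actions, for $j=n-1,n-2,\dots$, until $B$ is reached. Every initial segment of the path is admissible. Hence
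$$u_n(x)\le CS^\varepsilon|B|D_n\sum_{R/2<s<n}k^{s/2}(k^{-s}+S^{-1})\le CS^\varepsilon k^LD_n\big(k^{-R/4}+S^{-\varepsilon_0/2}\big).$$
By Notation (4.3b), this is at most $k^{-L}D_n$. ∎

**Lemma (4.5).** *Let $B$ be one of the following sets:*

(i) *the states at distance exactly $t-1$ from $x$ along optimal edges, where $1\le t\le L$, on the event that $\mathbb B(x,R)$ is a tree;*

(ii) *a nonrandom set with $k^L\le|B|\le2k^L$.*

*Let $d$ be fixed and $n+d\le\bar n$. Let $H(u,w_0,\dots,w_d)$ be nonrandom and 1-Lipschitz in each $w_j$. Put $h_z(y)=H(v(z),\bar E_n(y),\dots,\bar E_{n+d}(y))$ and $D=D_n+\dots+D_{n+d}$. Then*
$$\frac1{|B|}\sum_{z\in B}\big[h_z(y_z)-q_{v(z)}h_z\big]\prec D|B|^{-1/2}.$$

*Proof.* Define $\tilde h_z$ like $h_z$, with $\tilde E$ in place of $E$. By Lemma (4.4), overwhelmingly
$$\operatorname{sp}(\tilde h_z)\le3D,\qquad|h_z-\tilde h_z|\le D(k^{-L}+2\chi).$$

In both cases $\{B=B_0\}\in\mathcal H_{B_0}$ for every $B_0$. On this event, under $\mathbb P_0$ and given $\mathcal H_{B_0}$, the tuples $y_z$, $z\in B_0$, are independent with laws $q_{v(z)}$. By Hoeffding's inequality, the average of $\tilde h_z(y_z)-q_{v(z)}\tilde h_z$ exceeds $S^\varepsilon|B|^{-1/2}\max_z\operatorname{sp}(\tilde h_z)$ in absolute value with $\mathbb P_0$-probability at most $2\exp(-2S^{2\varepsilon})$. By Lemma (4.1), the bound is overwhelming under the true law too. The same argument applies to $\chi$.

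It remains to show that the average of $\chi(y_z)$ is $O_\prec(|B|^{-1/2})$. In case (i) it vanishes, because $\mathbb B(x,R)$ is a tree. In case (ii), $\sum_z\chi(y_z)$ is at most the number of collisions in a breadth-first exploration from $B$ to depth $R/2+1$. That number is $O_\prec(1)$ by (2.4). ∎

**Theorem (4.6).** *For $n\le\bar n$, $D_n\prec k^{-n/2}$. In particular, $\operatorname{sp}(v-V_n)\prec\rho^n$.*

*Proof.* Put $\eta=\alpha^{R/3}$. For $t\le L$, call $(x,t)$ *clean* if $\mathbb B(x,R)$ is a tree and no state of $\mathbb B(x,t)$ has an $\eta$-tie.

*Step 1: averages of functions of $v$.* For $\psi\in C^2$, let $\psi^*$ agree with $\psi$ on $[-\log S,\log S]$ and continue along its tangents outside. The claim is that, simultaneously for all $\psi$ and all clean $(x,t)$,
$$P^t(\psi\circ v)(x)-\pi\psi^*\prec k^{-t/2}\big(\|\psi'\|_\infty+\|\psi''\|_\infty\big).\tag{4.7}$$

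Condition on the graph, and extend $\mathbb B(x,R)$ to an infinite tree with fresh costs from depth $R$ on. Down to depth $L+1$, its optimal values overwhelmingly differ from $v$ by at most $2\alpha^{R-L-1}\log S$. This is $o(\eta)$ and $o(k^{-L})$. For clean $(x,t)$ the two models therefore have the same optimal actions in $\mathbb B(x,t)$.

Lemma (3.1c) now gives $P^t(\psi\circ v)(x)-\pi\psi\prec k^{-t/2}$ for each fixed 1-Lipschitz $\psi$. Using a grid of mesh $1/S$, this holds simultaneously for the identity and all the functions $(u-s)^+$ with $|s|\le\log S$. Since $\psi^*$ is an affine function plus $\int_{-\log S}^{\log S}\psi''(s)(u-s)^+ds$, the claim follows.

*Step 2: averages of $E_n$.* Let $n\le\bar n$, $\psi(u)=q_u\bar E_n$ and $a_n=\pi\psi^*$. The first two derivatives of $\psi$ are $O_\prec(D_n)$. For clean $(x,t)$ with $t\ge1$, Lemma (4.5i) and (4.7) give
$$P^tE_n(x)=P^{t-1}(\psi\circ v)(x)+O_\prec(k^{-t/2}D_n)=a_n+O_\prec(k^{-t/2}D_n).\tag{4.8}$$
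Also, $E_n(x)=a_n+O_\prec(D_n)$ for every $x$, because $\psi$ takes values in $[\min E_n,\max E_n]$ and $\pi$ has finite mean.

*Step 3: arbitrary states.* Let $R\le n\le\bar n$ and $t\le L$. By (2.3), $E_{n+t}(x)$ lies between the expectations of $E_n(X_t)$ for two chains started at $x$. One follows $f^*$, and the other follows the maximizers in (2.3). Both use only actions of gap at most $\eta$.

For either chain, let $\tau$ be the first $s$ for which $(X_s,t-s)$ is clean, or $\tau=t$ if there is none. After time $\tau$ the chain follows $f^*$.

If $(X_s,t-s)$ is not clean, the path so far can be extended, within $R$ further steps, to one of the following states: the origin of the extra edge of $\mathbb B(x,R+L)$, or a state of $\mathbb B(x,L)$ with an $\eta$-tie. By Lemmas (2.5) and (2.6), there are $O_\prec(1)$ such paths. So $\tau\ge s$ has probability $O_\prec(k^{-s})$. By (4.8), both expectations equal
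$$a_n+O_\prec\Big(D_n\sum_{s\le t}k^{-s}k^{-(t-s)/2}\Big)=a_n+O_\prec(k^{-t/2}D_n).$$

Consequently $D_{n+t}\prec k^{-t/2}D_n$. Since $D_j\le\log S$ for $j\le R$, a bounded number of applications gives $D_n\prec k^{(R-n)/2}$ for all $n\le\bar n$. As $\delta_1$ is arbitrarily small, the theorem follows. ∎

From now on $\delta_1$ and $\delta_2$ are fixed.

## 5. The Limit Law

Theorem (4.6) allows a loss of $S^\varepsilon$. The next lemma identifies the exact size and the distribution of the error.

Choose $\bar a\in S^{-2}\mathbb Z$ within $S^{-2}$ of $\min E_{\bar n}$. For fixed real numbers $\theta_0,\dots,\theta_d$, put
$$g_n=\sum_{j=0}^d\theta_jk^{(n+j)/2}(E_{n+j}-\bar a),$$
and let $\zeta_n(u)$ be the law of $\sqrt k\,\bar g_n(y)$ when $y\sim q_u$. By Theorem (4.6) and the nesting of the ranges, $\max|g_n|\prec1$ for $n+d\le\bar n$. Hence $u\mapsto\zeta_n(u)$ has Lipschitz constant $O_\prec(1)$ in $W_1$.

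**Lemma (5.1).**

a. *There is a centered stationary Gaussian sequence $(Z_j)_{j\ge0}$ with*
$$\operatorname{Cov}(Z_i,Z_j)=\lim_{n\to\infty}\rho^{-2n-i-j}\operatorname{Cov}(e^\circ_{n+i},e^\circ_{n+j}).$$
*The variance $\sigma^2$ of $\sum_j\theta_jZ_j$ is positive whenever $\sum_j\theta_j\rho^{-j}\ne0$.*

b. *For every $\delta>0$ and $\theta_0,\dots,\theta_d$ there is $\gamma>0$ with the following property. W.h.p. there are numbers $a_n$ such that*
$$W_2\big(\zeta_n(u),\mathcal N(a_n,\sigma^2)\big)\le S^{-\gamma}$$
*for all $\delta\log S\le n<\bar n-d$ and $|u|\le\gamma\sqrt{\log S}$.*

*Proof.* It may be assumed that $\delta$ is small. Call a quantity *small* if, for some $\gamma>0$, it is w.h.p. at most $S^{-\gamma}$ for all the $n$ under consideration. Initially these satisfy $\frac\delta2\log S\le n<\bar n-d$.

*Step 1: one iteration.* If $z$ has no $(\alpha^n\log S)$-tie, then (2.3) gives $g_{n+1}(z)=\sqrt k\,\bar g_n(y_z)$. By Lemma (2.6) and Markov's inequality, the proportion of other states is small.

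Partition $X$ into nonrandom sets with sizes between $k^L$ and $2k^L$. Apply Lemma (4.5ii) to each of them, with a union bound over the possible values of $\bar a$. For every fixed 1-Lipschitz $F$ on $\mathbb R^2$, this gives
$$\frac1S\sum_z\Big[F\big(v(z),\sqrt k\,\bar g_n(y_z)\big)-\int F(v(z),w)\,\zeta_n(v(z))(dw)\Big]\prec k^{-L/2}.$$

The two measures compared here live in a square of side $O_\prec(1)$. Apply the estimate to the tent functions of a grid of mesh $k^{-L/10}$, which interpolate any 1-Lipschitz function with error $O(k^{-L/10})$. It follows that the $W_1$ distance between the two measures is small. By Lemma (3.4a) and the Lipschitz continuity of $\zeta_n$,
$$W_1\Big(\frac1S\sum_z\delta_{(v(z),g_{n+1}(z))},\ \mu(du)\,\zeta_n(u)(dw)\Big)\quad\text{is small.}\tag{5.2}$$

Let $h$ be 1-Lipschitz with $h(0)=0$. Then $\zeta_{n+1}(u)h$ is a ratio of two integrals with respect to the $k$th power of the first measure in (5.2). The same ratio for the second measure is $(T\zeta_n)(u)h$, and its denominator is $p(u)$. The integrands have Lipschitz constants $O_\prec(1)$. Therefore $p(u)\,W_1(\zeta_{n+1}(u),T\zeta_n(u))$ is small, uniformly in $u$. Since $\mu$ is sub-Gaussian and has density at most $mp$,
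$$\mathsf d(\zeta_{n+1},T\zeta_n)\quad\text{is small.}\tag{5.3}$$

*Step 2: conservation of the variance.* By (5.3) and Lemma (3.2b), $|\Sigma(\zeta_{n+1})-\Sigma(\zeta_n)|$ is small. There are only $O(\log S)$ steps, so all the $\Sigma(\zeta_n)$ are within a small distance of one random number $\Sigma$.

Let $j=\lfloor\gamma'\log S\rfloor$ with $\gamma'>0$ sufficiently small. By (5.3) and Lemma (3.2a), $\mathsf d(\zeta_n,T^j\zeta_{n-j})$ is small for $n\ge\delta\log S$. By Lemma (3.2c), so is $\mathsf d(\zeta_n,\mathcal N(a_n,\Sigma))$, for suitable $a_n$.

The density of $\mu$ is at least $e^{-C(1+u^2)}$, and $\zeta_n$ has Lipschitz constant $O_\prec(1)$. Hence $W_1(\zeta_n(u),\mathcal N(a_n,\Sigma))$ is small uniformly in $|u|\le\gamma\sqrt{\log S}$, for some $\gamma>0$. All fourth moments involved are w.h.p. at most $S^\varepsilon$ for every $\varepsilon>0$. So Hölder's inequality gives the same conclusion for $W_2$.

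*Step 3: identification of $\Sigma$.* By (5.2) and Step 2, the empirical variance of $g_{n+1}$ is within a small distance of $\Sigma$. Define the nonrandom numbers
$$\sigma_n^2=\operatorname{Var}\Big(\sum_j\theta_j\rho^{-n-j}e^\circ_{n+j}\Big).$$
If $\delta$ is small enough, Lemma (3.4b) shows that $|\sigma_{n+1}^2-\Sigma|$ is small for $\delta\log S\le n\le2\delta\log S$. Since $S$ is arbitrary, $|\sigma_{n+1}^2-\sigma_n^2|\le Ce^{-\gamma n}$. Thus $\sigma_n^2$ converges geometrically to some $\sigma^2$, and $|\Sigma-\sigma^2|$ is small. Polarization gives the limiting covariances, which are shift invariant. This proves b and the first part of a.

Finally, $V^\circ_n,\dots,V^\circ_{n+d}$ are $\mathcal F_{n+d}$-measurable. So Lemma (3.3) gives
$$\sigma_n^2\ge\Big(\sum_j\theta_j\rho^{-j}\Big)^2e^{-o(n)}.$$
If the sum is nonzero, geometric convergence to zero is impossible. Hence $\sigma^2>0$. ∎

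The constants of the limit law can now be defined. Put $\lambda=\sqrt2\,m(m-1)\int p^2\Phi^{m-2}\,du$. For each nonempty finite set $I\subset\{0,1,\dots\}$, put
$$\Lambda(I)=\lambda\int_0^\infty\mathbb P\big(\{j\ge0:\rho^jZ_j>s\}=I\big)\,ds,$$
and let
$$\kappa=\sum_I\Lambda(I)=\lambda\,\mathbb E\sup_{j\ge0}\rho^jZ_j .$$
By Lemma (5.1a), $0<\kappa<\infty$.

**Theorem (5.4).** *Suppose that Assumption (2.1) holds, with $m,k,\alpha$ and $\varphi$ fixed. Let $\varsigma=\varsigma_S\subset X$ be nonrandom, with $|\varsigma|\ge S^\delta$ for a fixed $\delta>0$, and let $S\to\infty$.*

a. *Suppose that $n=n_S$ satisfies $|\varsigma|\rho^n\to t\in(0,\infty)$. Let $Y_I$ be the number of states $x\in\varsigma$ for which*
$$\{j\ge0:f_{n+j}(x)\ne f^*(x)\}=I .$$
*Then the family $(Y_I)$, indexed by the nonempty finite sets, converges in total variation to a family of independent Poisson variables with means $t\Lambda(I)$.*

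b. *$\displaystyle\sup_{n\geq1}\big|\mathbb P(N(\varsigma)\le n)-\exp(-\kappa|\varsigma|\rho^n)\big|\to0$.*

*Proof.* Note that $n$ is at least a positive multiple of $\log S$, and so is $\bar n-n$. Choose $\gamma$ as in Lemma (5.1b) for this range, with $d=0$ and $\theta_0=1$. Decrease it, if necessary, so that w.h.p. $\hat p/p\to1$ uniformly and $\hat p\ge S^{-1/5}$ on $|u|\le\gamma\sqrt{\log S}$. This is possible by Lemma (3.4a). Then take $\varepsilon>0$ sufficiently small.

*Step 1: the states that can be wrong.* For $j\ge0$ put
$$\Xi_j(x,a)=k^{(n+j)/2}\big[\bar E_{n+j-1}(y(x,a))-\bar E_{n+j-1}(y_x)\big].$$
Then
$$G_{n+j}(x,a)-G_{n+j}(x,f^*(x))=\Delta(x,a)-\rho^{n+j}\,\Xi_j(x,a).\tag{5.5}$$

Let $j_0=\lceil3\varepsilon\log S/\log(1/\rho)\rceil$, so that $n+j_0<\bar n$. By Theorem (4.6), w.h.p. $|\Xi_j|\le S^\varepsilon$ for $j\le j_0$. Since $\operatorname{sp}(E_i)$ is nonincreasing, also $\rho^j|\Xi_j|\le S^{-2\varepsilon}$ for all $j>j_0$. By Lemma (2.6), w.h.p. $\varsigma$ contains no $S^{-2\varepsilon}\rho^n$-tie.

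Hence, w.h.p., wrong decisions on $\varsigma$ from step $n$ on occur only for $j\le j_0$, and only in the set $B$ of states of $\varsigma$ that have an $S^\varepsilon\rho^n$-tie.

*Step 2: the gaps.* The determinant in Lemma (4.1) involves only the optimal tuples. So, given $(v,f^*)$, the gaps are independent, with the same laws as under $\mathbb P_0$. Put $\hat h(u)=\hat p(u)/\int_u^\infty\hat p$. On $|u|\le2\log S$ the logarithmic derivative of $\hat p$ is $O(\log S)$. It follows that:

- on $|u|\le\log S$, $\hat h=O(\log S)$ and $\hat h'=O(\log^2S)$;
- on $[0,S^\varepsilon\rho^n]$, each nonzero gap at $x$ has density $(1+o(1))\hat h(v(x))$.

By Lemma (3.4a), w.h.p. $\hat h-p/\Phi\to0$ uniformly on $|u|\le\gamma'\sqrt{\log S}$ for small $\gamma'$. By the same lemma, for every $\gamma'>0$, the proportion of $x\in\varsigma$ with $|v(x)|>\gamma'\sqrt{\log S}$ is polynomially small. Therefore, in probability,
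$$\frac{m-1}{|\varsigma|}\sum_{x\in\varsigma}\hat h(v(x))\to(m-1)\int\frac p\Phi\,d\mu=\frac\lambda{\sqrt2}.$$

Thus the rescaled gaps $s=\Delta(x,a)/\rho^n$, $x\in\varsigma$, have conditional intensity $(1+o(1))t\lambda/\sqrt2$ on $(0,S^\varepsilon]$. On bounded intervals they converge to a Poisson process of rate $t\lambda/\sqrt2$. First moment bounds also show that w.h.p.:

- $|B|\le S^{2\varepsilon}\le k^L$;
- each $x\in B$ has exactly one $S^\varepsilon\rho^n$-tie, denoted $(x,a_x)$;
- $|v(x)|\le\frac\gamma2\sqrt{\log S}$ for all $x\in B$.

For the states whose rescaled gap is at most a fixed $M$, the last bound holds w.h.p. with any positive constant in place of $\gamma/2$.

*Step 3: independence of the tuples.* The set $B$ is determined by the gaps. Condition on $\mathcal H_B$. By the Schur complement formula, $\det(I-\alpha P)$ is an $\mathcal H_B$-measurable factor times $\det(I-H)$. Here $H(x,x')$, for $x,x'\in B$, is the expectation of $\alpha^\tau1\{X_\tau=x'\}$ for the optimal chain started at $x$, and $\tau$ is its first return time to $B$.

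Always $\det(I-H)\le1$. If $\chi(y_x)=0$ for every $x\in B$, the row sums of $H$ are at most $\alpha^{R/2}$, and so
$$\det(I-H)\ge(1-\alpha^{R/2})^{|B|}=1-o(1).$$

For $|u|\le\gamma\sqrt{\log S}$, the law $q_u$ is at most $S^{1/4}$ times the uniform law. At most $|B|S^{1/4}$ states are not far. Thus $q_u\chi\le S^{-1/3}$. These bounds are $\mathcal H_B$-measurable and hold w.h.p. When they hold, $\chi$ vanishes on all the tuples $y_x$ and $y(x,a_x)$, $x\in B$, with conditional $\mathbb P_0$-probability $1-o(1)$.

It follows that the true conditional law of these tuples is within $o(1)$, in total variation, of the product of the laws $q_{v(x)}$ and $q_{v(x)+\Delta(x,a_x)}$. So this product law may be used in what follows.

*Step 4: the errors.* Define $\tilde\Xi_j(x)$ like $\Xi_j(x,a_x)$, with $\tilde E$ in place of $E$. By Lemma (4.4) and Theorem (4.6), w.h.p. the two differ by $o(1)$, uniformly in $x\in B$ and $j\le j_0$. Under the product law, the sequences $\tilde\Xi(x)$, $x\in B$, are conditionally independent.

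Since $q_u\chi\le S^{-1/3}$, replacing $E$ by $\tilde E$ changes the laws in Lemma (5.1b) by $o(1)$ in $W_2$. Each linear combination $\sum_j\theta_j\tilde\Xi_j(x)$ is a difference of two independent samples from such laws, and their common centering cancels. The conditional laws of these differences are $\mathcal H_B$-measurable. So Lemma (5.1b) yields two facts.

(i) W.h.p., the conditional second moments of $\tilde\Xi_j(x)$ are bounded by a constant, for all $x\in B$ and $j\le j_0$.

(ii) Fix $M$ and $J$. For the states with $s\le M$, the conditional law of $(\tilde\Xi_j(x))_{j\le J}$ converges in probability to that of $(\sqrt2Z_j)_{j\le J}$, by the Cramér–Wold theorem.

By (5.5) and (i), outside an event of probability $o(1)$, a state with rescaled gap $s$ is wrong at some step $n+j$ with $j\ge J$ with conditional probability at most $\min(1,C\rho^{2J}/s^2)$. Integrate this against the intensity found in Step 2. The probability of any wrong decision with $s>M$ or $j>J$ is then at most $C(M^{-1}+\rho^J)+o(1)$.

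By Step 2 and (ii), the points $s\le M$ with their marks $(\Xi_j)_{j\le J}$ converge to a Poisson process of rate $t\lambda/\sqrt2$ with independent marks $(\sqrt2Z_j)_{j\le J}$. By (5.5), the decision at step $n+j$ is wrong if $s<\rho^j\Xi_j$ and right if $s>\rho^j\Xi_j$. Equality has probability zero in the limit. Letting $M,J\to\infty$ and rescaling $s$ by $\sqrt2$ proves a.

Finally, $N(\varsigma)\le n$ if and only if all the $Y_I$ vanish. So $\mathbb P(N(\varsigma)\le n)\to e^{-\kappa t}$ along every subsequence on which $|\varsigma|\rho^n\to t\in(0,\infty)$. Monotonicity in $n$ extends this to $t=0$ and $t=\infty$, which proves b. ∎

## 6. Examples

**Example (6.1).** Let the costs be Gaussian. After rescaling, $U''=1$, so Assumption (2.1b) reads $2\alpha^2<k$. This holds for all $k\ge2$ and $\alpha\in(0,1)$.

For instance, if $k=4$ and $\alpha=0.99$, the forecast horizon is centered at about $1.42\log S$. The usual contraction estimate compares $\alpha^n$ with the smallest gap, which is of order $1/S$. It gives about $99.5\log S$.

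**Example (6.2).** Let each cost be $\xi+g$, where $\xi$ has any law on $[0,1]$ and $g$ is an independent standard Gaussian variable. Then
$$U''(u)=1-\operatorname{Var}(\xi\mid\xi+g=u)\in[3/4,1].$$
After rescaling, $b=4/3$, and the condition becomes $46\alpha^2<9k$. So Theorem (5.4) applies to every $\alpha\in(0,1)$ when $k\ge6$.

## 7. Remarks on Stopping Value Iteration

**Remark (7.1).** Theorem (5.4) provides a stopping time that does not depend on the realization. For fixed $J\ge0$, stop at
$$n=\lceil\log S/\log(1/\rho)\rceil+J.$$
Then $f_n$ and all later policies are optimal with probability at least $1-\kappa\rho^J-o(1)$.

In practice one often stops when the policy has remained unchanged for several steps. The next result shows that such a run of repetitions does not certify optimality, even for typical large models.

**Corollary (7.2).** *Fix $r\ge1$. Each of the following events has probability bounded away from zero as $S\to\infty$.*

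a. *For some $n$, $f_n=f^*$ but $f_{n+1}\ne f^*$.*

b. *For some $n$, $f_n=f_{n+1}=\dots=f_{n+r}\ne f^*$.*

*Proof.* Take $\varsigma=X$, choose $n$ with $S\rho^n\in[1,1/\rho)$, and pass to a subsequence along which $S\rho^n$ converges. If $\Lambda(I)>0$, Theorem (5.4a) gives a positive limiting probability to the event that $Y_I=1$ and all other counts vanish.

By Lemma (5.1a), $Z_0$ and $Z_1$ have the same positive variance, and $\operatorname{Var}(Z_1-Z_0)>0$. So $\mathbb P(Z_0<0<Z_1)>0$. Hence $\Lambda(I)>0$ for some $I$ containing 1 but not 0. This proves a.

By the same lemma, no nontrivial nonnegative combination of $Z_0,\dots,Z_r$ vanishes almost surely. By Gordan's theorem of the alternative [4], the support of this Gaussian vector, which is a linear subspace, meets the open positive orthant. Hence $\Lambda(I)>0$ for some $I\supset\{0,\dots,r\}$. By Steps 1 and 2 of the preceding proof, w.h.p. the wrong action at a state $x$ is always $a_x$. This proves b. ∎

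**Remark (7.3).** The parameters $m$, $k$ and $\alpha$ are fixed throughout, and no uniformity as $\alpha\uparrow1$ is claimed. The inequality $(4b^2-2)\alpha^2<k$ is used only to make $K$ contract faster than $k^{-1/2}$. The law of the forecast horizon when $K$ contracts more slowly is left open.
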